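\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof for the Adaptivity Gap of \\ Influence Maximization with Myopic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit {\em influence maximization with myopic feedback} in the independent cascade model, where a policy picks $k$ seeds in sequence and learns, after each pick, which edges leaving that seed are live.
Peng and Chen (2019) proved that the {\em adaptivity gap} of this problem is at most $4$, and D'Angelo, Poddar and Vinci (2021) lowered the bound to $2e/(e-1)\approx 3.164$.
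We give a short, self-contained proof that the gap is at most $2$.
We seed every node independently, with the probability that the adaptive policy seeds it, and show by a single union bound that each node is then activated with at least half of its activation probability under the policy.
\end{abstract}

\section{Introduction}

Influence maximization asks for $k$ seed nodes in a network from which a random cascade reaches as many nodes as possible in expectation~\cite{KKT03}.
In the adaptive version~\cite{GK11}, each choice of a seed may depend on what was observed about the earlier ones.
Under {\em myopic feedback} one observes only the first step of the cascade from each seed.
The {\em adaptivity gap} is the largest factor by which such observations can raise the optimal value.

The difficulty of the myopic model is that it is not adaptive submodular~\cite{GK11}, so the usual tools do not apply directly.
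The main theorem of Peng and Chen~\cite{PC19} states that, in the independent cascade (IC) model, the gap is nevertheless at most $4$.
From it they deduce that adaptive greedy is a constant approximation, as Golovin and Krause~\cite{GK11} had conjectured.
Their proof introduces processes in which every seed has two or three chances to activate its neighbors, and compares marginal gains in these processes at each level of the policy's decision tree.

In this paper we give a simpler proof, which also improves the constant to $2$ (Theorem~\ref{thm:gap}, Section~\ref{sec:gap}).
It needs no modified diffusion process, no decomposition along the decision tree and no greedy recursion.
It rests on the fact that a shortest path from a seed set to a node contains only one seed.
We then recover the guarantees of~\cite{PC19} for the two greedy algorithms, with twice the ratio (Theorem~\ref{thm:greedy}, Section~\ref{sec:greedy}).
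The bound of $4$ is proved completely in the main text.
The appendix contains two standard arguments: the rounding step that turns $4$ into $2$, and the analysis of greedy.

\vspace{2mm}
\noindent{\bf Related Work.\ \ }
Peng and Chen~\cite{PC19}, who build on work on stochastic probing~\cite{GNS17,BSZ19}, also show that the myopic gap is at least $e/(e-1)$.
The closest later work is by D'Angelo, Poddar and Vinci~\cite{DPV21}.
They follow non-adaptive greedy step by step and compare it with the optimal policy, using the policy's selection probabilities and a process in which seeds have two chances.
This gives the upper bound $2e/(e-1)$, which is the best previous bound we know of and the one listed in~\cite{AH26}.
Under full-adoption feedback, where the whole cascade of a seed is observed, de Azevedo and Hennebelle~\cite{AH26} show that the gap is at least $(3+\sqrt5)/2\approx 2.618$.
Theorem~\ref{thm:gap} therefore separates the two feedback models.

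Several ingredients of our proof are borrowed.
Comparing a policy with an independent sample that has the same selection probabilities is the approach of Asadpour and Nazerzadeh~\cite{AN16} to stochastic submodular maximization.
It is applied to full-adoption feedback in~\cite{CP19,AH26}.
In particular, \cite[Proposition~7]{AH26} is a node-by-node comparison of the same form as our Lemma~\ref{lem:key}, for undirected graphs and with a factor $O(\sqrt{k})$.
A second copy of the seeds' edges already appears in~\cite{PC19,DPV21}.
The two facts about policies in Lemma~\ref{lem:policy} are familiar from decision-tree inequalities~\cite{OSSS05,Gla24}, and Lemma~\ref{lem:round} is pipage rounding~\cite{AS04,CCPV11}.
Our contribution is the choice of events in the union bound (Definition~\ref{def:gate}), which become disjoint when the policy is replaced by the independent sample.

\section{Model and Problem Definition}
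\label{sec:model}

\noindent{\bf Diffusion Model.\ \ }
We follow the notation of~\cite{PC19}.
An influence graph $G=(V,E,p)$ is a finite directed graph with a probability $p_{uw}$ on each edge $(u,w)$.
A {\em realization} $\phi$ is a subgraph on $V$, whose edges are called {\em live}.
We write $\phi_u$ for the set of live edges leaving $u$, and $\phi_S=(\phi_u)_{u\in S}$.
Thus $(\phi_S,\phi'_{V\setminus S})$ is the realization that follows $\phi$ on $S$ and $\phi'$ elsewhere.
In the IC model the realization $\Phi\sim\cP$ contains each edge $(u,w)$ independently with probability $p_{uw}$.
In particular, the sets $\Phi_u$, $u\in V$, are independent.

Paths are directed, contain their endpoints, and may consist of a single node.
Let $\Gamma(S,\phi)$ be the set of nodes reachable from $S$ in $\phi$, and let $f(S,\phi)=|\Gamma(S,\phi)|$.
The {\em influence spread} of $S$ is $\sigma(S)=\E_{\Phi\sim\cP}[f(S,\Phi)]$.
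Since $\Gamma(S,\phi)=\bigcup_{u\in S}\Gamma(\{u\},\phi)$, the functions $f(\cdot,\phi)$ and $\sigma$ are monotone, subadditive and submodular.

\vspace{2mm}
\noindent{\bf Influence Maximization Problem.\ \ }
Fix an integer budget $k$ with $1\le k\le |V|$.
The non-adaptive optimum is $\OPT_N(G,k)=\max_{|S|\le k}\sigma(S)$.
An {\em adaptive policy} $\pi$ with myopic feedback selects at most $k$ nodes, one after another.
On selecting $u$ it observes $\phi_u$, and each of its decisions is a function of the observations made so far.
Let $V(\pi,\phi)$ be the set it selects under $\phi$, and let
\[
\sigma(\pi)=\E_{\Phi\sim\cP}\bigl[f(V(\pi,\Phi),\Phi)\bigr].
\]
The adaptive optimum is $\OPT_A(G,k)=\max_\pi\sigma(\pi)$.
A randomized policy is a mixture of deterministic ones, so allowing randomization does not change this value.

\begin{definition}[Adaptivity gap]
The adaptivity gap is $\sup_{G,k}\OPT_A(G,k)/\OPT_N(G,k)$.
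\end{definition}

\section{Adaptivity Gap in the Myopic Feedback Model}
\label{sec:gap}

We prove the following strengthening of~\cite[Theorem~1]{PC19}.

\begin{theorem}
\label{thm:gap}
For every influence graph $G$ and budget $k$, myopic feedback satisfies
\[
\OPT_A(G,k)\le 2\,\OPT_N(G,k).
\]
\end{theorem}

\paragraph{Proof outline.}
Let $S$ be a random set that contains each node independently, with the probability that the policy selects it.
Fix a target node $v$.
If the policy reaches $v$ and $S$ does not, then one of the policy's seeds is a {\em gate}: it reaches $v$, and $S$ has no path to $v$ that avoids it.
After a resampling step (Lemma~\ref{lem:policy}), each node is exactly as likely to be a gate selected by the policy as to be a gate that lies in $S$.
But $S$ contains at most one gate, and contains one only if it reaches $v$.
This gives the factor $2$ (Lemma~\ref{lem:key}).
It remains to replace $S$ by a set of at most $k$ nodes (Lemma~\ref{lem:round}).

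\medskip
Fix a policy $\pi$ and let $X,Y\sim\cP$ be independent.
We run $\pi$ on $X$, and take the edges of the nodes it does not select from $Y$:
\[
A=V(\pi,X),\qquad H=(X_A,\,Y_{V\setminus A}).
\]

\begin{lemma}
\label{lem:policy}
(a) For every node $u$, the event $u\in A$ is determined by $X_{V\setminus\{u\}}$.
(b) $\sigma(\pi)=\E[f(A,H)]$.
\end{lemma}

\begin{proof}
The runs of $\pi$ on two realizations coincide up to and including the first selection of a node at which the realizations differ.
This gives (a), and also $V(\pi,H)=A$.
Now consider the map on pairs $(X,Y)$ that exchanges $X_u$ and $Y_u$ for all $u\notin A$.
It turns $X$ into $H$, so it leaves $A$ unchanged and is its own inverse.
It also preserves the probability of each pair.
Hence $H\sim\cP$, and (b) follows.
\end{proof}

\begin{definition}[Gate]
\label{def:gate}
Fix a target $v\in V$.
A node $u$ is a {\em gate} of $(S,\phi)$ if $u$ reaches $v$ in $\phi$, and every path from $S$ to $v$ in $\phi$ contains $u$.
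\end{definition}

The second condition is vacuous if $S$ does not reach $v$.
We use two properties of gates.
\begin{itemize}
\item[(G1)] {\em Whether $u$ is a gate does not depend on whether $u\in S$.}
Indeed, a path that starts at $u$ contains $u$.
\item[(G2)] {\em The set $S$ contains at most one gate, and contains none unless $v\in\Gamma(S,\phi)$.}
Indeed, if a gate lies in $S$, then $S$ reaches $v$.
A shortest path from $S$ to $v$ contains every gate, but only one node of $S$.
\end{itemize}

For $x\in[0,1]^V$, let $S_x$ be the random set that contains each node $u$ with probability $x_u$, independently of the other nodes and of $X$ and $Y$.
The next lemma is the core of the proof.

\begin{lemma}
\label{lem:key}
If $x_u=\Pr[u\in A]$ for all $u\in V$, then $\sigma(\pi)\le 2\E[\sigma(S_x)]$.
\end{lemma}

\begin{proof}
Write $S=S_x$ and fix a target $v$.
For a node $u$, let $Y^u$ be the realization $Y$ with $Y_u$ replaced by $X_u$.

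Suppose that $v\in\Gamma(A,H)$ and $v\notin\Gamma(S,Y)$.
Take a shortest path from $A$ to $v$ in $H$, and let $u$ be its first node.
No other node of this path is in $A$, so it is also a path in $Y^u$.
Moreover, every path from $S$ to $v$ in $Y^u$ contains $u$, since otherwise it would be a path in $Y$.
So $u\in A$ is a gate of $(S,Y^u)$.
Therefore
\begin{align*}
\Pr[v\in\Gamma(A,H)]-\Pr[v\in\Gamma(S,Y)]
&\le \sum_{u\in V}\Pr[\,u\in A \text{ and $u$ is a gate of } (S,Y^u)\,]\\
&= \sum_{u\in V}x_u\Pr[\,\text{$u$ is a gate of } (S,Y)\,]\\
&= \sum_{u\in V}\Pr[\,u\in S \text{ and $u$ is a gate of } (S,Y)\,]\\
&\le \Pr[v\in\Gamma(S,Y)].
\end{align*}
For the first equality, the pair $(S,Y^u)$ is distributed as $(S,Y)$ and is independent of $X_{V\setminus\{u\}}$.
By Lemma~\ref{lem:policy}(a), it is then independent of the event $u\in A$.
The second equality is by (G1), and the last inequality is by (G2).
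Summing over $v$ and applying Lemma~\ref{lem:policy}(b) proves the lemma.
\end{proof}

The theorem of Peng and Chen already follows.
Splitting a set $T$ into $\lceil |T|/k\rceil$ parts of at most $k$ nodes shows that $\sigma(T)\le(1+|T|/k)\OPT_N(G,k)$.
Since $\E|S_x|=\E|A|\le k$, we get
\[
\sigma(\pi)\le 2\E[\sigma(S_x)]\le 4\,\OPT_N(G,k).
\]
The second factor $2$ is removed by the following standard lemma, which we prove in Appendix~\ref{app:round}.

\begin{lemma}[Pipage rounding~\cite{AS04,CCPV11}]
\label{lem:round}
If $x\in[0,1]^V$ and $\sum_u x_u\le k$, then $\E[\sigma(S_x)]\le\OPT_N(G,k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\pi$ be an optimal policy and $x_u=\Pr[u\in A]$, so that $\sum_u x_u=\E|A|\le k$.
By Lemmas~\ref{lem:key} and~\ref{lem:round}, $\sigma(\pi)\le 2\E[\sigma(S_x)]\le 2\,\OPT_N(G,k)$.
\end{proof}

\section{Adaptive and Non-Adaptive Greedy Algorithms}
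\label{sec:greedy}

Both algorithms start with $T=\emptyset$ and, $k$ times, add a node $u\notin T$ that maximizes the expectation of $f(T\cup\{u\},\Phi)-f(T,\Phi)$.
{\em Adaptive greedy} conditions this expectation on the feedback received so far, and {\em non-adaptive greedy} does not.
Peng and Chen~\cite[Theorem~3]{PC19} derive the ratio $\frac14(1-\frac1e)$ for both from their bound on the gap.
The same derivation now gives the following.

\begin{theorem}
\label{thm:greedy}
With myopic feedback, each of the two greedy algorithms has expected spread at least $\frac12(1-\frac1e)\OPT_A(G,k)$.
\end{theorem}

The proof is in Appendix~\ref{app:greedy}.
We include it to complete a short route to the conjecture of Golovin and Krause, and the ratio itself is not new.
D'Angelo, Poddar and Vinci~\cite{DPV21} obtain the same ratio for non-adaptive greedy, and the better ratio $1-1/\sqrt e$ for adaptive greedy.

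\section{Conclusion and Future Work}

We have shown by one union bound, followed by standard rounding, that myopic feedback improves the optimal spread by a factor of at most $2$.
The proof treats each target separately, so it allows nonnegative node weights.
It uses only the independence of the sets $\Phi_u$, so edges that leave the same node may be arbitrarily correlated.

Two questions remain.
First, with the lower bound of~\cite{PC19} the gap now lies in $[e/(e-1),\,2]$, and we do not determine its exact value.
Second, it would be interesting to know whether gates also give better ratios for the greedy algorithms, by a direct comparison with the adaptive optimum.

\begin{thebibliography}{99}

\bibitem{AS04}
A.~A. Ageev and M.~I. Sviridenko.
Pipage rounding: A new method of constructing algorithms with proven performance guarantee.
{\em Journal of Combinatorial Optimization}, 8(3):307--328, 2004.

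\bibitem{AN16}
A.~Asadpour and H.~Nazerzadeh.
Maximizing stochastic monotone submodular functions.
{\em Management Science}, 62(8):2374--2391, 2016.

\bibitem{AH26}
G.~de Azevedo and U.~Hennebelle.
Adaptivity gaps for influence maximization: Percolation and depletion.
arXiv:2611.39973, 2026.

\bibitem{BSZ19}
D.~Bradac, S.~Singla, and G.~Zuzic.
(Near) optimal adaptivity gaps for stochastic multi-value probing.
In {\em APPROX/RANDOM}, 2019.

\bibitem{CCPV11}
G.~C\u{a}linescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
{\em SIAM Journal on Computing}, 40(6):1740--1766, 2011.

\bibitem{CP19}
W.~Chen and B.~Peng.
On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback.
In {\em ISAAC}, 2019. arXiv:1907.01707.

\bibitem{DPV21}
G.~D'Angelo, D.~Poddar, and C.~Vinci.
Improved approximation factor for adaptive influence maximization via simple greedy strategies.
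In {\em ICALP}, 2021. arXiv:2007.09065.

\bibitem{Gla24}
N.~Gladkov.
Percolation inequalities and decision trees.
arXiv:2408.08457, 2024.

\bibitem{GK11}
D.~Golovin and A.~Krause.
Adaptive submodularity: Theory and applications in active learning and stochastic optimization.
{\em Journal of Artificial Intelligence Research}, 42:427--486, 2011.
Revised version: arXiv:1003.3967.

\bibitem{GNS17}
A.~Gupta, V.~Nagarajan, and S.~Singla.
Adaptivity gaps for stochastic probing: Submodular and XOS functions.
In {\em SODA}, pages 1688--1702, 2017.

\bibitem{KKT03}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
Maximizing the spread of influence through a social network.
In {\em KDD}, pages 137--146, 2003.

\bibitem{NWF78}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
{\em Mathematical Programming}, 14:265--294, 1978.

\bibitem{OSSS05}
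R.~O'Donnell, M.~Saks, O.~Schramm, and R.~A. Servedio.
Every decision tree has an influential variable.
In {\em FOCS}, pages 31--39, 2005.

\bibitem{PC19}
B.~Peng and W.~Chen.
Adaptive influence maximization with myopic feedback.
In {\em NeurIPS}, 2019. arXiv:1905.11663.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Missing Proof of Section~\ref{sec:gap}, Rounding}
\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $F(x)=\E[\sigma(S_x)]$.
Suppose that two coordinates $x_u,x_w$ lie in $(0,1)$, and let $T=S_x\setminus\{u,w\}$.
When we replace them by $x_u+t$ and $x_w-t$, the value of $F$ is a polynomial in $t$ of degree at most two.
Its coefficient of $t^2$ is
\[
\E\bigl[\sigma(T\cup\{u\})+\sigma(T\cup\{w\})-\sigma(T\cup\{u,w\})-\sigma(T)\bigr],
\]
which is nonnegative by submodularity.
The polynomial is thus convex, so we can move $t$ in one of the two directions until $x_u$ or $x_w$ becomes $0$ or $1$, ending with a value of $F$ that is no smaller.
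This preserves the sum of the coordinates.

Repeat until at most one coordinate is fractional, and raise that coordinate, if there is one, to $1$.
This does not decrease $F$ because $\sigma$ is monotone, and the sum stays at most $k$ because $k$ is an integer.
We end at the indicator vector of a set of at most $k$ nodes whose spread is at least the original value $F(x)$.
\end{proof}

\section{Missing Proof of Section~\ref{sec:greedy}, Greedy Algorithms}
\label{app:greedy}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
The argument is the classical one of~\cite{NWF78}, which Peng and Chen~\cite{PC19} extended to adaptive greedy.
For either algorithm, let $T_i$ be the set of the first $i$ seeds and $U_i=\E[f(T_i,\Phi)]$.
Let $S^*$ be an optimal non-adaptive seed set.
For every $i<k$ and every value of $\Phi$, monotonicity and submodularity of $f(\cdot,\Phi)$ give
\[
f(S^*,\Phi)-f(T_i,\Phi)\le\sum_{u\in S^*}\bigl(f(T_i\cup\{u\},\Phi)-f(T_i,\Phi)\bigr).
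\]
Condition on the feedback that the algorithm uses to choose its next seed (none, for non-adaptive greedy).
Each term of the sum then has expectation at most that of the gain of the chosen seed.
Averaging over the feedback yields $\sigma(S^*)-U_i\le k\,(U_{i+1}-U_i)$.
Since $U_0=0$, it follows that $\sigma(S^*)-U_k\le(1-1/k)^k\sigma(S^*)$.
By Theorem~\ref{thm:gap},
\[
U_k\ge\Bigl(1-\frac1e\Bigr)\OPT_N(G,k)\ge\frac12\Bigl(1-\frac1e\Bigr)\OPT_A(G,k).\qedhere
\]
\end{proof}

\end{document}
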